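# WAITING FOR A CLEAR WINNER: THE LABEL COST OF A ZERO-REGRET CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Real labels can both correct a synthetic predictor and decide which correction to use. When the comparison is inconclusive, it is natural to buy more labels. We ask how many are needed to name the fitted predictor with the smallest actual loss. Each purchase refits the candidates, so the winner changes during sampling. For every finite menu of hard corrections under Gaussian noise, we obtain a dichotomy for sequential policies that buy at most $M$ batches. If one recipe's fitting subspace contains all the others, as the all-real recipe's does, the minimax error probability is $(V+o(1))/\log M$. Otherwise it is at least $1/2$ for every $M$. A recursion over the intersections of the fitting subspaces gives $V$ exactly. For nested menus, $V$ is a sum of explicit block constants, and a block of dimension $k$ contributes order $k^{-1}(3/4)^{k/2}$. Zero regret can therefore be certified without a gap assumption, but confidence $1-\delta$ requires a cap of $\exp\{(V+o(1))/\delta\}$ batches.

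## 1 INTRODUCTION

A synthetic predictor can be repaired by refitting some of its directions on real labels. *Contrast-First Calibration* (Anonymous, 2026) uses those same labels to bound the regret of the chosen repair. It also supplies a reference gate, which deploys a repair only with evidence that it beats the all-real fit. The regret bound can remain positive, and the gate can decline a useful source. That analysis fixes the final label count after one pilot. Our question is what happens if the learner *keeps buying and inspecting labels until it can name the best fitted predictor*.

More labels do not obviously help, because they also improve the competitors. Suppose a source is exactly right in its retained directions. After $n$ batches, its advantage over the all-real fit has order $1/n$. A bias of order $n^{-1/2}$, which those batches cannot exclude, would reverse the comparison. This ambiguity persists at every fixed count. For a given target, however, it affects only a few scales of $n$, and a learner who chooses when to stop can usually avoid them.

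**A two-direction example.** Take the sources $G_1=(1,0.3)$ and $G_2=(0,0.5)$ of Anonymous (2026). Correcting their first coordinates gives fits on two parallel lines. A target almost midway between the lines forces error probability $1/2$ under any cap $M$. Now add the all-real fit as a third competitor. It eventually beats both sources at that difficult target, and the minimax error falls to
$$\frac{c_1+o(1)}{\log M},\qquad c_1=\min_{\rho>0}\int_{\rho/2}^\infty e^{r\rho-r^2/2}\,\frac{dr}{r}\approx2.09 .$$
Finally, compare only corrected source 1 with raw source 2, for targets in a large disk. The minimax error then has order $1/\log\log M$. One pair of sources thus produces three different rates.

**What is proved.** Theorem 1 characterizes the menus whose winner can be identified uniformly over targets and gives the exact leading error for each of them. Theorem 2 evaluates the constant for nested and all-subset menus. Corollary 3 gives the best limiting acceptance probability of a reference gate. Theorem 4 proves the slower rate in the example.

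**Relation to earlier guarantees.** Confidence statements comparing fitted estimators are available at a fixed sample size (Rohde & Dümbgen, 2013; Trippe et al., 2021). The obstruction from local alternatives is classical (Leeb & Pötscher, 2005). Escaping a worst case by choosing a random time scale is an idea from selective prediction (Drucker, 2013; Qiao & Valiant, 2019). To our knowledge, neither uniform sequential identification of the smallest realized loss nor its cost has been established before. Appendix E gives a closer comparison.

## 2 A FROZEN MENU AND A MOVING WINNER

Condition on the source bank. Recipe $a$ consists of an anchor $G_a\in\mathbb R^d$ and an orthogonal projector $P_a$. Real labels arrive in equal balanced batches with known variance. After rescaling, the batch estimates $Y_1,Y_2,\dots$ are independent $N(f,I)$. Write $Z_n=\overline Y_n-f$. The fitted predictor
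$$\widehat f_a(n)=P_aG_a+(I-P_a)\overline Y_n$$
is the projection of $\overline Y_n$ onto the affine subspace $A_a=G_a+\ker P_a$. Its loss is
$$Q_a(n)=\|\widehat f_a(n)-f\|^2=\operatorname{dist}(f,A_a)^2+\|(I-P_a)Z_n\|^2. \tag{1}$$
This is the conditional risk of Anonymous (2026) at full retention. The menu is fixed and finite, with at least two recipes and distinct subspaces $A_a$. The all-real recipe has $A_0=\mathbb R^d$.

**What a policy must report.** A policy is a possibly randomized stopping time $1\le\tau\le M$, together with a recipe $\widehat a$ chosen at that time. Define
$$\mathrm{Err}_f=\{Q_{\widehat a}(\tau)>\min_bQ_b(\tau)\},\qquad 
\delta^*(M)=\inf_{(\tau,\widehat a)}\ \sup_{f\in\mathbb R^d}\mathbb P_f(\mathrm{Err}_f).$$
Lower bounds on $\delta^*$ constrain every certificate. If a time-uniform regret bound has confidence $1-\delta$ and, for every $f$, reaches zero by time $M$ with probability $1-\delta$, then $\delta^*(M)\le2\delta$. Throughout, $L=\log M$.

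## 3 THE EXACT COST OF NAMING THE WINNER

Suppose first that some $A_0$ contains every $A_a$. The component normal to $A_0$ affects no fit and no loss difference, so we work inside $A_0$ and identify it with $\mathbb R^d$.

A *flat* is a nonempty intersection of recipe subspaces. For a flat $F$, let $\pi_F$ be its projection, $E_F$ its normal space, and $\mathcal A_F=\{a:A_a\supseteq F\}$. The standardized residual and bias are
$$x_n^F=\sqrt n(\overline Y_n-\pi_F\overline Y_n),\qquad \theta_n^F=\sqrt n(f-\pi_Ff).$$
Dropping indices, $x\sim N(\theta,I)$ in $E_F$. Expanding the loss gives
$$nQ_a(n)=n\|Z_n\|^2-\|P_ax\|^2+2\langle\theta,P_ax\rangle,\qquad a\in\mathcal A_F. \tag{2}$$
Let $O_F\subset E_F$ be the open, full-measure set on which $\|P_ax\|$ has a unique maximizer $w=w_F(x)$ in $\mathcal A_F$. This recipe wins within $\mathcal A_F$ when $\theta=0$. For $x\in O_F$ and a unit vector $\omega\in E_F$, put
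$$J_F(x,\theta)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}\,
\mathbf 1\{\langle2\theta-x,(P_w-P_b)x\rangle>0\text{ for some }b\in\mathcal A_F\},$$
$$H_F(x,\omega)=2\int_0^\infty J_F(x,r\omega)\,\frac{dr}{r}. \tag{3}$$
Thus $H_F$ sums, over all scales, the likelihood ratios of the biases in direction $\omega$ that would overturn $w$.

Let $F[\omega]\supsetneq F$ be the smallest flat containing $F+\mathbb R\omega$. Set $V(\mathbb R^d)=0$ and
$$V(F)=\inf_\mu\ \sup_{\omega\in E_F,\ \|\omega\|=1}\Big\{\int H_F(x,\omega)\,\mu(dx)+V(F[\omega])\Big\},\qquad V=\max_FV(F), \tag{4}$$
where $\mu$ ranges over probability measures with compact support in $O_F$.

**Theorem 1 (The cost of zero regret).**

*(i) If one recipe subspace contains all the others, then $0<V<\infty$ and*
$$\lim_{M\to\infty}\delta^*(M)\log M=V.$$
*Consequently, the smallest cap permitting error $\delta$ is $\exp\{(V+o(1))/\delta\}$ as $\delta\to0$.*

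*(ii) Otherwise, $\delta^*(M)\ge1/2$ for every $M$.*

**Proof idea.** As labels accumulate, the target is seen to leave an increasing chain of flats. Algorithm 1 spreads its stopping probability evenly over $\log n$ and stops at residuals distributed approximately as $\mu$. Each departure then costs $L^{-1}\int H_F\,d\mu$, and (4) bounds the sum. For the converse, we randomize each departure time so that stopping before it and waiting for it have equal cost. Without a containing subspace, there are arbitrarily close targets with different winners. Appendices A, B and C.1 give the proofs.

> **Algorithm 1: stop on a random logarithmic clock**
>
> 1. **Prepare.** Fix $\epsilon\in(0,1)$. For each proper flat, choose $\mu_F$ attaining (4) within $\epsilon$, with a smooth density $\phi_F$ relative to the standard Gaussian on $E_F$. Set $\phi_{\mathbb R^d}=1$. Draw $U$ uniformly from $[0,(1-\epsilon)L]$.
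> 2. **Screen.** At each $n\ge L$, keep the recipes with $\sqrt n\operatorname{dist}(\overline Y_n,A_a)\le L^2$.
> 3. **Advance.** If the kept set equals $\mathcal A_F$ for a flat $F$, add $\phi_F(x_n^F)/n$ to a clock that starts at zero.
> 4. **Stop.** When the clock first exceeds $U$, return $w_F(x_n^F)$. If this has not happened by time $M$, return all-real.

**Why the largest residual wins.** Among recipes with negligible bias, the one farthest from the data has discarded the most noise. For recipes of equal rank, Stein's unbiased risk estimate gives exactly the opposite ordering. The random clock makes the reversed ordering reliable, because it rarely stops while a bias is comparable to the noise. At a deterministic count, every rule has worst-case error bounded away from zero (Appendix B.3).

Table 1: Minimax probability of missing the best fitted recipe.

| Menu | Acquisition and targets | Error |
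|---|---|---|
| Has a containing subspace | Fixed count, all targets | Bounded away from zero |
| Has a containing subspace | Sequential, all targets | $(V+o(1))/\log M$ |
| Has no containing subspace | Sequential, all targets | At least $1/2$ |
| A line and a point off it | Sequential, targets in a disk | $\Theta(1/\log\log M)$ |

## 4 EVALUATING THE CONSTANT

Define
$$c_k=\min_{\rho>0}\Lambda_k(\rho),\qquad 
\Lambda_k(\rho)=\frac{2}{|S^{k-1}|}\int_{z\in\mathbb R^k:\ z_1>1/2}e^{\rho^2(z_1-\|z\|^2/2)}\,\frac{dz}{\|z\|^k}. \tag{5}$$
A *block menu* uses one source and orthogonal subspaces of dimensions $k_1,\dots,k_m$. Each recipe retains the source on a set of blocks. The permitted sets are closed under unions and include $\varnothing,\{1\},\{1,2\},\dots,\{1,\dots,m\}$. Nested corrections and the menu of all block masks are examples.

**Theorem 2 (Block costs add).** *Every block menu has $V=c_{k_1}+\dots+c_{k_m}$. Moreover, up to universal factors,*
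$$c_k\asymp k^{-1}(3/4)^{k/2}.$$

**What this means for menu design.** The $d+1$ prefix masks and all $2^d$ coordinate masks have the same constant, $dc_1$. In contrast, grouping $k$ coordinates into one block reduces their contribution from $kc_1$ to an exponentially small value. For these menus, the resolution determines the cost and the number of recipes does not.

Consider the 29 recipes in Section 6.3 of Anonymous (2026), with frozen anchors that differ on the last eight coordinates. The two sources' subspaces are then disjoint, so $V=4c_1+2c_2+2c_4+6c_8$.

**The best reference gate.** Compare all-real with one recipe whose projector $P_1$ has rank $k$. A sequential gate either deploys that recipe at some $\tau\le M$ or abstains. It is $\delta$-*safe* if $\mathbb P_f(\text{deploy and }Q_1(\tau)>Q_0(\tau))\le\delta$ for every $f$.

**Corollary 3 (Accepting a perfect source).** *Fix $f_0\in A_1$, so that the retained source component has no error. If $M\to\infty$ and $\delta\log M\to y<\infty$, the supremum of the deployment probability at $f_0$ over $\delta$-safe gates tends to $\min\{1,y/c_k\}$.*

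In particular, a safe gate with polynomially many labels in $1/\delta$ declines even a perfect source with probability tending to one.

## 5 BOUNDED TARGETS AND A SLOWER RATE

Theorem 1(ii) uses distant targets. Bounding the target can restore identification, at a different rate.

**Theorem 4 (An iterated logarithm).** *Let the menu consist of a line $A\subset\mathbb R^2$ and a point $G\notin A$. Restrict $f$ to the closed disk of radius $R>\max\{1,\operatorname{dist}(G,A)\}$ centered at $\pi_AG$, and call the resulting minimax error $\delta_R^*(M)$. As $M\to\infty$, every limit point of $\delta_R^*(M)\log\log M$ lies in*
$$[(1-R^{-2})\log2,\ \log2].$$

**Proof idea.** A squared-bias gap $b$ starts to determine the winner near $n=1/b$, but becomes detectable only near $n=1/b^2$. This window has length $\log2$ on the $\log\log n$ scale. Appendix C.2 gives the proof.

## 6 DISCUSSION

An all-real option makes the winner of any finite menu identifiable by sequential sampling. At high confidence, however, exact identification is prohibitively expensive for fine menus, and no improvement of a confidence radius can avoid that cost. This supports using coarse correction blocks or reporting a positive regret tolerance.

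The rates are asymptotic for a fixed menu and known isotropic Gaussian noise. In particular, $M$ tends to infinity before the block dimension does. Positive tolerances and a classification of all menus with bounded targets are not treated here.

## A PROBABILITY TOOLS AND THE UPPER BOUND

### A.1 Standard facts

We use the following results.

- **Doob's inequality** for the reverse submartingale $\|Z_n\|^2$ gives $\mathbb P(\sup_{n\ge m}\|Z_n\|\ge u)\le d/(mu^2)$.
- **Gaussian shifts.** The laws of $n$ batches under $f$ and $f'$ have total variation at most $\sqrt n\|f-f'\|$. Their likelihood ratio has second moment $e^{n\|f-f'\|^2}$.
- **Concentration.** A $B$-Lipschitz function of a standard Gaussian vector falls $u$ below its mean with probability at most $e^{-u^2/(2B^2)}$ (Boucheron et al., 2013).
- **Minimax.** Suppose a real payoff is affine in each of two variables ranging over convex sets, and continuous in the first, whose set is compact. Then $\min\sup=\sup\min$ (Fan, 1953).
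- **Nearest points.** A closed nonconvex subset of $\mathbb R^d$ has two distinct nearest points to some point (Motzkin, 1935).

On $O_F$, the index $w$ is locally constant. With $D_b=P_w-P_b$, the indicator in $J_F(x,r\omega)$ equals $\mathbf 1\{r>r_*\}$, where
$$\frac1{r_*}=\max_{b\in\mathcal A_F\setminus\{w\}}\frac{2\langle\omega,D_bx\rangle_+}{\langle x,D_bx\rangle}.$$
The denominators are positive. Hence $H_F$ is finite and jointly continuous, and $V<\infty$. Mollifying a nearly optimal measure supplies the densities in Algorithm 1. Their supports are compact, so they are bounded and Lipschitz.

In the rest of this appendix, constants depend on the menu and $\epsilon$ but not on $f$. Write $d_a=\operatorname{dist}(f,A_a)$ and $d_F=\operatorname{dist}(f,F)$. By a union bound, the event
$$\mathcal E=\{\sqrt n\|Z_n\|\le L\text{ for all }n\le M\}$$
fails with probability $o(1/L)$.

### A.2 The clock finishes

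Call $n\in[L,M]$ *regular* if no $\sqrt n\,d_a$ lies in $[1/L,2L^2]$. The sum of $1/n$ over regular counts is $L-O(\log L)$.

For any set of recipes with empty intersection, $\max_a d_a$ is bounded below, because the quadratic polynomial $\sum_a d_a^2$ attains a positive minimum. If the intersection is a flat $F$, equivalence of norms gives $d_F=O(\max_a d_a)$.

Apply these facts to $\{a:\sqrt n\,d_a<1/L\}$ at a regular count. For large $L$, its intersection is a deterministic flat $F(n)$ with $\|\theta_n^{F(n)}\|=O(1/L)$. Regularity shows that this set of recipes equals $\mathcal A_{F(n)}$. On $\mathcal E$, it is also the kept set. The final clock, run without stopping, is therefore at least
$$S=\sum_{n\text{ regular}}\frac{\phi_{F(n)}(x_n^{F(n)})}{n}.$$
Each numerator has mean $1+O(1/L)$, so $\mathbb ES=L-O(\log L)$. The gradient of $S$ with respect to $Y_i$ has norm $O(\sum_{n\ge i}n^{-3/2})=O(i^{-1/2})$. Thus $S$ is $O(\sqrt L)$-Lipschitz, and $\mathbb P(S\le(1-\epsilon)L)\le e^{-cL}$ for some $c>0$.

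### A.3 The errors telescope

Suppose $\mathcal E$ holds and the clock advances at time $n$ with flat $F$. Compact support of $\phi_F$ gives $\sqrt n\,d_F\le2L$. Screening gives $\sqrt n\,d_a>L^2-L$ for $a\notin\mathcal A_F$. By (1), those recipes lose to all-real, so $w_F$ is wrong exactly when the indicator in $J_F$ is one. Also,
$$d_a>(L/3)\,d_F\quad\text{for all }a\notin\mathcal A_F. \tag{6}$$

The flats satisfying (6) form a chain. Indeed, two incomparable ones would satisfy both $d_F>(L/3)d_{F'}$ and $d_{F'}>(L/3)d_F$. List them as $F_1\subsetneq\dots\subsetneq F_m$, so that $d_{F_i}>(L/3)d_{F_{i+1}}$. The smallest flat containing $f$ satisfies (6), so it must be $F_m$. It contributes no error because its bias is zero.

For $i<m$, let $\omega_i=(f-\pi_{F_i}f)/d_{F_i}$. Given all the data, the probability that the clock stops at $n$ is at most its increment divided by $(1-\epsilon)L$. Therefore
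$$\mathbb P_f(\mathrm{Err}_f)\le o(1/L)+\frac1{(1-\epsilon)L}\sum_{i<m}\int\sum_{n\ge L}\frac{J_{F_i}(x,\sqrt n\,d_{F_i}\omega_i)}{n}\,\mu_{F_i}(dx).$$
The numerator is unimodal in $n$ and bounded by $e^{\|x\|^2/2}$. The summand thus has total variation $O(1/L)$ on $[L,\infty)$. Comparing with an integral, the inner sum is at most $H_{F_i}(x,\omega_i)+O(1/L)$.

The component of $\omega_i$ in $E_{F_{i+1}}$ has norm $d_{F_{i+1}}/d_{F_i}<3/L$. Outside finitely many proper subspaces, every unit $\omega'\in E_{F_i}\cap E_{F_{i+1}}^\perp$ has $F_i[\omega']=F_{i+1}$. Choose such an $\omega'$ within $O(1/L)$ of $\omega_i$. Uniform continuity and the choice of $\mu_{F_i}$ give
$$\int H_{F_i}(x,\omega_i)\,\mu_{F_i}(dx)\le V(F_i)-V(F_{i+1})+\epsilon+o(1).$$
There are at most $d$ terms. Summing gives $\limsup L\delta^*(M)\le(V+d\epsilon)/(1-\epsilon)$. Let $\epsilon\downarrow0$. ∎

## B THE MATCHING LOWER BOUND

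Fix $C,\gamma>0$, and put $T=(1+\gamma)L$ and $\ell=\log\tau$. Call a policy *reliable* if its worst-case error is at most $C/L$. Call $(f_0,s)$ *separated for $F$* if $f_0\in F$, $0\le s\le L$, and
$$\operatorname{dist}(f_0,A_a)\ge e^{-s/2}\quad\text{for all }a\notin\mathcal A_F.$$
Both lemmas below hold for all sufficiently large $M$, uniformly over reliable policies and separated pairs.

Write $x=x_\tau^F$, which lies in $O_F$ almost surely. Let $f\in f_0+E_F$, and let $\mathcal G\subseteq\{\widehat a=w_F(x)\}$ be determined at the stopping time. Gaussian change of measure and (2) give
$$\mathbb P_f(\mathrm{Err}_f\cap\mathcal G)\ge\mathbb E_{f_0}\big[\mathbf 1_{\mathcal G}\,J_F(x,\sqrt\tau(f-f_0))\big]. \tag{7}$$

### B.1 Where a reliable policy can stop

**Lemma 5 (Stopping residuals are tight).** *For each proper flat $F$ and $\epsilon>0$, there are $g_0$ and a nonempty compact $\mathcal K\subset O_F$ such that*
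$$\mathbb P_{f_0}\big(\ell\ge s+g_0,\ \text{and either }x\notin\mathcal K\text{ or }\widehat a\ne w_F(x)\big)\le\epsilon.$$

*Proof.* Except with probability $4de^{-g_0}$, we have $\|Z_n\|<e^{-s/2}/2$ for all $n\ge e^{s+g_0}$. At those counts, (1) and (2) make $w_F$ the unique winner. Hence, apart from probability $4de^{-g_0}+C/L$, the event $\ell\ge s+g_0$ implies
$$\mathcal G_0=\{\widehat a=w_F(x),\ 2\|x\|\le\sqrt\tau\}.$$

Choose $c\in(0,1]$ with $\max_{a\in\mathcal A_F}\|P_az\|\ge c\|z\|$ on $E_F$. Let $\mathcal N$ be a finite $c/8$-net of the unit sphere of $E_F$. Apply (7) to $f_0+e^{-t/2}\omega$, integrate over $0\le t\le2L$, and sum over $\omega\in\mathcal N$. The substitution $r=\sqrt\tau e^{-t/2}$ yields
$$\mathbb E_{f_0}[\mathbf 1_{\mathcal G_0}\Gamma(x)]\le C|\mathcal N|,\qquad 
\Gamma(x)=\sum_{\omega\in\mathcal N}\int_{M^{-1/2}}^{\max(1,2\|x\|)}J_F(x,r\omega)\frac{dr}r. \tag{8}$$

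*Large residuals.* Suppose $\|x\|\ge1$. Take $\omega\in\mathcal N$ within $c/8$ of $x/\|x\|$. For $1\le r/\|x\|\le1+c/8$, we have $\|r\omega-x\|\le c\|x\|/4$. Then $\langle2r\omega-x,P_wx\rangle>0$, so all-real beats $w$. The likelihood ratio is at least $e^{\|x\|^2/4}$. Thus $\Gamma(x)\ge e^{\|x\|^2/4}\log(1+c/8)$.

*Small margins.* Let $m(x)=\min_{b\ne w}\langle x,D_bx\rangle/\|D_bx\|$. For the minimizing $b$, some $\omega\in\mathcal N$ has $\langle\omega,D_bx\rangle\ge\|D_bx\|/2$. Then $b$ beats $w$ for every $r>m(x)$. If $\|x\|\le R$, $m(x)<m_0<1$ and $M^{-1/2}\le m_0$, it follows that $\Gamma(x)\ge e^{-R-1/2}\log(1/m_0)$.

Take $g_0$ and $R$ large, then $m_0$ small, and set $\mathcal K=\{x\in O_F:\|x\|\le R,\ m(x)\ge m_0\}$. Markov's inequality in (8) proves the bound. The set is compact because, for symmetric $D$, the ratio $\langle x,Dx\rangle/\|Dx\|$ extends continuously by zero to $\ker D$. ∎

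### B.2 Balancing early and late errors

**Lemma 6 (Cost of the remaining flats).** *For each flat $F$ and $\epsilon>0$, there is $g\ge0$ with the following property. For every reliable policy and separated pair, some $f\in f_0+E_F$ with $\|f-f_0\|\le e^{-s/2}$ satisfies*
$$\mathbb P_f(\mathrm{Err}_f,\ \ell\ge s)\ge\frac{V(F)}{T-s}\,\mathbb P_{f_0}(\ell\ge s+g)-\frac\epsilon L .$$

*Proof.* We use induction on codimension, the case $F=\mathbb R^d$ being trivial. It suffices to obtain a remainder $O(\epsilon)/L$ whose constant depends only on $V$ and $\gamma$.

*Step 1: choose directions.* Take $\mathcal K$ and $g_0$ from Lemma 5. Apply the minimax theorem to probability measures on $\mathcal K$ and finitely supported probability measures on the unit sphere. It gives a finitely supported $\nu$ with
$$\min_{x\in\mathcal K}\int H_F\,d\nu+u>V(F)-\epsilon,\qquad u=\int V(F[\omega])\,\nu(d\omega).$$
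Mix in a small uniform mass on $\mathcal N$. This preserves the inequality and makes the minimum positive, by the small-margin argument above.

To allow for later perturbations, define for $0<\eta<1$
$$J^\eta(x,r,\omega)=\mathbf 1\{\eta\le r\le1/\eta\}\min_{\zeta\in E_F,\ \|\zeta\|\le\eta}J_F(x,r(\omega+\zeta)).$$
Since $J_F$ is lower semicontinuous, these functions are lower semicontinuous in $x$ and increase to $J_F(x,r\omega)$ as $\eta\downarrow0$. Their integrals inherit both properties by Fatou's lemma and monotone convergence. Minima of increasing lower semicontinuous functions on a compact set converge to the minimum of the limit. We can therefore fix $\eta$ so that
$$\kappa:=\min_{x\in\mathcal K}\ 2\iint J^\eta(x,r,\omega)\frac{dr}r\,\nu(d\omega)>0,\qquad \kappa+u\ge V(F)-\epsilon.$$

Choose $h$ such that $e^{-h/2}$ is smaller than $\eta$ and than every nonzero $\|P_a\omega\|$ with $\omega\in\operatorname{supp}\nu$. Put
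$$g=\max(g_0,h+2),\qquad\mathcal G=\{\ell\ge s+g,\ x\in\mathcal K,\ \widehat a=w_F(x)\}.$$

*Step 2: leave $F$ at logarithmic time $t$.* For $t\in[s+2,T]$ and $\omega\in\operatorname{supp}\nu$, let $f_1=f_0+e^{-t/2}\omega$. If $t+h\le L$, the pair $(f_1,t+h)$ is separated for $F[\omega]$. Let $f_{t,\omega}$ be the target supplied by induction, with a delay $g'$ common to the finitely many flats. If $t+h>L$, set $f_{t,\omega}=f_1$.

In either case, $f_{t,\omega}=f_0+e^{-t/2}(\omega+\zeta)$ with $\zeta\in E_F$ and $\|\zeta\|\le\eta$. In particular, it lies within $e^{-s/2}$ of $f_0$. Apply (7) on $\mathcal G\cap\{\ell<t+h\}$ and the induction hypothesis on the disjoint event $\{\ell\ge t+h\}$. At $f=f_{t,\omega}$, this gives
$$\mathbb P_f(\mathrm{Err}_f,\ell\ge s)\ge
\mathbb E_{f_0}[\mathbf 1_{\mathcal G}J^\eta(x,e^{(\ell-t)/2},\omega)]
+\mathbf 1_{t\le L}\frac{V(F[\omega])}{T-t}\mathbb P_{f_1}(\ell\ge t+h+g')-\frac\epsilon L. \tag{9}$$

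*Step 3: little probability is lost during the departure.* Fix $g_1\ge h+g'$ with $e^{-g_1/2}\le\epsilon$. Use total variation for the first $e^{t-g_1}$ batches, and Cauchy–Schwarz for the first $e^{t+g_1}$ batches. This yields
$$\mathbb P_{f_1}(\ell\ge t+h+g')\ge\mathbb P_{f_0}(\ell\ge t)-\epsilon-\exp(e^{g_1}/2)\,\mathbb P_{f_0}(|\ell-t|\le g_1)^{1/2}. \tag{10}$$

*Step 4: average the departure time.* Put $\lambda=1+u/\kappa$. Average the right side of (9) over $\omega\sim\nu$ and over $t$ with density
$$q(t)=\frac{\lambda(T-t)^{\lambda-1}}{(T-s-2)^\lambda},\qquad s+2\le t\le T.$$
Since $q=O(1/L)$, Jensen's inequality shows that the last term of (10) has average $O(L^{-1/2})$.

The first integrand in (9) vanishes unless $|t-\ell|<h$. On $\mathcal G$, this window lies inside $[s+2,T]$, and $q(t)=q(\ell)+O(L^{-2})$ throughout it. The average is therefore at least
$$\mathbb E_{f_0}\Big[\mathbf 1_{\mathcal G}\Big\{\kappa q(\ell)+u\int_{s+2}^{\ell}\frac{q(t)}{T-t}dt\Big\}\Big]-\frac{O(\epsilon)+o(1)}L .$$
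By construction, $uq(t)/(T-t)=-\kappa q'(t)$. Whatever the value of $\ell$, the expression in braces equals
$$\kappa q(s+2)=\frac{\kappa+u}{T-s-2}.$$
Lemma 5 gives $\mathbb P_{f_0}(\mathcal G)\ge\mathbb P_{f_0}(\ell\ge s+g)-\epsilon$. Some pair $(t,\omega)$ attains at least the average, which completes the induction. ∎

### B.3 Proofs of Theorem 1(i) and Corollary 3

**Early stopping is rare.** Fix $f_0$ and $n_0$, and let $\Pi=N(f_0,I)$. For each count $n$ and recipe $a$, let $\psi_{n,a}$ be the $\Pi$-integral of the $n$-batch likelihood ratio $d\mathbb P_f/d\mathbb P_{f_0}$ over the targets at which $a$ is not best. The fitted predictors are almost surely distinct, so $\Psi=\min_{n\le n_0,\,a}\psi_{n,a}>0$ almost surely. A reliable policy satisfies
$$\mathbb E_{f_0}[\Psi\,\mathbf 1\{\tau\le n_0\}]\le C/L. \tag{11}$$
As $\Psi$ depends on neither $M$ nor the policy, $\mathbb P_{f_0}(\tau\le n_0)\to0$.

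**The theorem.** Choose $F$ with $V(F)=V$, and a point $f_0\in F$ outside every $A_a$ with $a\notin\mathcal A_F$. It is separated for some fixed $s$. Take $C=V+1$, so that nearly optimal policies are reliable by Appendix A. Lemma 6 and (11) give
$$\liminf_{M\to\infty} L\delta^*(M)\ge V/(1+\gamma)-\epsilon.$$
Let $\epsilon,\gamma\downarrow0$. Finally, a maximal proper recipe subspace of codimension $k$ has value $c_k>0$ by Appendix D.1, so $V>0$. ∎

**The gate.** Take $F=A_1$, so that $w_F=1$, $u=0$ and $V=c_k$. Repeat the preceding arguments with every event intersected with deployment. The only errors used are then harmful deployments. Hence $c_k\limsup\mathbb P_{f_0}(\text{deploy})\le y$.

Conversely, let $y>0$. Run an asymptotically optimal selection policy with any fixed probability below $\min(1,y/c_k)$, and otherwise abstain. Deploy if the policy selects recipe 1. This gate is eventually $\delta$-safe. At $f_0$, recipe 1 is almost surely the unique winner, so the policy selects it with probability tending to one. ∎

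**Fixed counts.** Let $F=A_a$ be a maximal proper recipe subspace, and take $f_0\in F$ on no other proper recipe subspace. At $f_0$, recipe $a$ is the unique winner with probability tending to one. At $f_0+\omega/\sqrt n$, it loses on $\{\|x_n^F-\omega\|<1\}$. Under $f_0$, this event has a fixed positive probability, and the likelihood ratio exceeds one on it. The two error probabilities therefore have a sum bounded away from zero for large $n$. The argument for (11) covers the remaining counts.

## C MENUS WITHOUT A CONTAINING SUBSPACE

### C.1 Proof of Theorem 1(ii)

If finitely many affine functions do not all have the same slope, there are arbitrarily close points $y,y'$ at which their sets of minimizers are disjoint. To see this, restrict to a line on which the slopes differ, and take points on opposite sides of a kink of the minimum.

We construct a curve $f_t$ such that $f_t+y$ and $f_t+y'$ have winners in fixed disjoint sets, at all $n\le M$, with probability tending to one as $t\to\infty$. The two error probabilities then sum to at least $1-\sqrt M\|y-y'\|-o(1)$, which proves the claim.

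The noise terms in (1) are bounded in probability for fixed $M$. It therefore suffices to obtain, up to a term common to all recipes,
$$\operatorname{dist}(f_t+y,A_a)^2=t^2\alpha_a+2t\langle P_az,y-G_a\rangle+O(1), \tag{12}$$
where two minimizers of $\alpha_a$ have different slopes $P_az$. This handles the first two cases below, and the third is direct.

*No kernel contains all the others.* The union of the spaces $\ker P_a$ is then nonconvex. Choose $z$ with two nearest points in this union. Taking $f_t=tz$ gives (12) with $\alpha_a=\|P_az\|^2$.

*Exactly one recipe, indexed 0, has a kernel $W$ containing all the others.* Translate so that $A_0=W$, and let $p_a$ be the component of $G_a$ normal to $W$. Some $p_b$ is nonzero, because $A_0$ does not contain every recipe subspace. For $z,y\in W$, taking $f_t=t^2p_b+tz$ gives (12) with
$$\alpha_a=\|P_az\|^2-2\langle p_b,p_a\rangle,\qquad\alpha_0=0.$$
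Move $z$ outward along a ray in $W$ that avoids all other kernels. The minimum over $a\ne0$ starts negative and tends to infinity. When it equals zero, the minimizers have both zero and nonzero slopes in $W$.

*Several recipes share the containing kernel $W$.* Take $f_t=tz$, with $z\in W$ outside every smaller kernel. The losses of recipes with smaller kernels diverge. Up to a common term, the remaining losses are noise-free affine functions of $y$ with distinct slopes. ∎

### C.2 Proof of Theorem 4

Let $\beta(f)=\|f-G\|^2-\operatorname{dist}(f,A)^2$, and let $\xi_n\sim N(0,1/n)$ be the component of $Z_n$ along the line. The point's loss minus the line's loss is $\beta(f)-\xi_n^2$. Fix $0<\epsilon<1/2$.

**Upper bound.** Draw $U$ uniformly from $[\epsilon\log L,\log L]$ and stop at $n=\lfloor\exp(e^U)\rfloor$. Select the line exactly when $\beta(\overline Y_n)>n^{-1/2}\log n$. Uniformly on the disk, except with probability $O(1/\log n)=O(L^{-\epsilon})$,
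$$|\beta(\overline Y_n)-\beta(f)|\le\frac{\log n}{2\sqrt n},\qquad \frac1{n\log^2n}\le\xi_n^2\le\frac{\log^2n}n .$$
An error then requires $(n\log^2n)^{-1}\le\beta(f)\le2n^{-1/2}\log n$. This confines $U$ to an interval of length $\log2+o(1)$. The error probability is at most $(\log2+o(1))/((1-\epsilon)\log L)$.

**Lower bound.** Consider policies with worst-case error $\delta\to0$. Let $f_0$ be the midpoint of $G$ and $\pi_AG$. Since $\beta(f_0)=0$, the point wins there almost surely. The gradient of $\beta$ is nonzero, so for small $b>0$ the disk contains $f_b$ with $\beta(f_b)=b$ and $\|f_b-f_0\|=O(b)$.

Put $I_b=[b^{-1-\epsilon},b^{-2+\epsilon}]$. At $f_b$, Doob's inequality shows that the line wins throughout $I_b$, except with probability $b^\epsilon$. Total variation gives
$$\mathbb P_{f_0}(\tau\in I_b,\ \text{select the point})\le\delta+O(b^{\epsilon/2}).$$
With $\lambda=(2-\epsilon)/(1+\epsilon)$ and $b_j=b_0^{\lambda^j}$, these intervals abut. A total of $(1+o(1))\log L/\log\lambda$ of them cover $[n_0,M]$, where $n_0=b_0^{-1-\epsilon}$.

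With probability at least $1-R^{-2}$ under $f_0$, every fit on the line lies in the interior of the disk. On that event, the point loses on an open set of permitted targets at each count. Repeat the argument for (11) with the uniform prior on the disk. It shows that selecting the point by time $n_0$ on this event has probability $o(1)$. Therefore
$$1-R^{-2}\le(1+o(1))\frac{\delta\log L}{\log\lambda}+O\Big(\sum_jb_j^{\epsilon/2}\Big)+o(1).$$
Let $M\to\infty$, then $b_0\downarrow0$, then $\epsilon\downarrow0$. ∎

## D THE BLOCK CONSTANTS

### D.1 One block

For one proper recipe of codimension $k$, the indicator in $J_F$ is $\mathbf 1\{2\langle\theta,x\rangle>\|x\|^2\}$. Substituting $z=r\omega/\|x\|$ shows that the spherical average of $H_F(x,\omega)$ over $\omega$ is $\Lambda_k(\|x\|)$. This function is positive and continuous, and it diverges at zero and infinity. Let $\rho_k$ be a minimizer. Averaging over $\omega$ gives $V(F)\ge c_k$. Taking $\mu$ uniform on the sphere of radius $\rho_k$ gives equality.

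We will need $\rho_k^2\le k$. For $k=1$, the derivative $\Lambda_1'(\rho)$ has the sign of $\rho\Phi(\rho/2)-\Phi'(\rho/2)$, where $\Phi$ is the normal distribution function. This is positive for $\rho\ge1$.

For $k\ge2$, put $s=\rho^2$ and $z=e_1+t\xi$ with $\|\xi\|=1$. The derivative of (5) in $s$ is a positive multiple of
$$\iint_{t\xi_1>-1/2}(1-t^2)\,t^{k/2}e^{-st^2/2}\,(t+t^{-1}+2\xi_1)^{-k/2}\,\frac{dt}t\,d\xi .$$
Pair each $t>1$ with $1/t$, which also lies in the domain. The positive contribution dominates when $s\sinh(2\log t)>(k+2)\log t$. This holds whenever $s\ge(k+2)/2$. Hence $\rho_k^2\le(k+2)/2\le k$.

### D.2 Additivity

By closure under unions, the flats of a block menu correspond to its permitted sets $S$. At such a flat, $w_F=S$ throughout $O_F$.

For the upper bound, take the blocks $x_j$ independent and uniform on spheres of radii $\rho_{k_j}$. Comparing even moments with those of a Gaussian gives
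$$\mathbb Ee^{\langle\theta_j,x_j\rangle}\le e^{\rho_{k_j}^2\|\theta_j\|^2/(2k_j)}\le e^{\|\theta_j\|^2/2}. \tag{13}$$
If $S$ is beaten, some block has $2\langle\theta_j,x_j\rangle>\|x_j\|^2$. Take a union bound, integrate out the other blocks using (13), and use the scale invariance of $dr/r$. This gives
$$\int H_F(x,\omega)\,\mu(dx)\le\sum_{j:\ \omega_j\ne0}c_{k_j}.$$
The flat $F[\omega]$ retains only blocks of $S$ with $\omega_j=0$. By induction, $V(S)\le\sum_{j\in S}c_{k_j}$.

For the lower bound, start at $\{1,\dots,j\}$ and average $\omega$ over the unit sphere of block $j$. Comparison with $\{1,\dots,j-1\}$ costs at least $\Lambda_{k_j}(\|x_j\|)\ge c_{k_j}$, and that set is the next flat. Summing along the chain proves additivity.

### D.3 Large blocks

The first coordinate $u$ of a uniform unit vector has density comparable to $\sqrt k(1-u^2)^{(k-3)/2}$. For $k>3$, put $m=(k-3)/6$ and $\rho^2=2m(1+\Delta)$. Use polar coordinates in (5), with radius $y$, and write $\xi=y-2u$ and $\zeta=2yu-1$. Then
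$$\Lambda_k(\rho)\asymp\sqrt k\,(3/4)^{k/2}\iint_{\zeta>0,\ 0<u<1}e^{-m\{\xi^2+\zeta+\Delta y\xi+\sigma(u)\}}\,\frac{du\,dy}y,$$
where $\sigma(u)=3\log(3/4)+1-4u^2-3\log(1-u^2)$. Concavity of the logarithm gives $\sigma\ge0$, and $\sigma(u)=O((u-1/2)^2)$ near $1/2$.

On the domain, $y\ge1/2$, and $(y,u)\mapsto(\xi,\zeta)$ is injective with Jacobian $2y+4u\ge4$. At $\Delta=0$, the integral is therefore $O(m^{-3/2})$.

For arbitrary $\Delta$, restrict to $0<\zeta<1/m$, $|\xi|<m^{-1/2}$ and $\Delta\xi\le0$. There $(y,u)=(1,1/2)+O(m^{-1/2})$, so the integrand is bounded below and the Jacobian is bounded above. The integral is at least a constant times $m^{-3/2}$, uniformly in $\rho$. This proves $c_k\asymp k^{-1}(3/4)^{k/2}$ for large $k$, and positivity covers the finitely many remaining values. ∎

## E THEOREM-LEVEL COMPARISON WITH EARLIER WORK

**Comparing fitted losses.** The c-value of Trippe et al. (2021) controls the probability of adopting an estimate with larger realized loss. This is the safety criterion of Corollary 3 at a fixed count. Rohde & Dümbgen (2013) give confidence sets for the risk-optimal projection and bound the losses of their members. Anonymous (2026) covers future counts chosen from a pilot. These works construct valid comparisons. Theorem 1 and Corollary 3 determine when any valid sequential comparison can be decisive.

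**Selection consistency.** Shao (1997) studies selection of the loss-minimizing model without uniformity over local alternatives. Leeb & Pötscher (2005) explain why uniformity fails, and our fixed-count argument is the usual one. The adverse relation between data-driven and loss-optimal choices appears in Hall & Johnstone (1992). What is new here is a uniform guarantee obtained through stopping, together with its exact geometric condition.

**Sequential methods.** Best-arm identification ranks fixed means, at a gap-dependent cost proportional to $\log(1/\delta)$ (Garivier & Kaufmann, 2016). Lower bounds using alternatives at many scales go back at least to Farrell (1964). Related results show that validity under arbitrary stopping costs an iterated logarithm (Kirichenko & Grünwald, 2020; Duchi & Haque, 2024). In our problem, the learner controls the stopping time and benefits from doing so.

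Drucker (2013) and Qiao & Valiant (2019) obtain squared error of order $1/\log M$ for predicting a chosen window average of an arbitrary bounded sequence. We share their use of a random scale. Their bounds concern a different loss and observation model, and do not give the dichotomy or the recursion (4).
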